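# The Price of Determinism in Minimax Active Learning With Noisy Labels

Claude

*Autonomous unpublished manuscript*

***Abstract*—Active learning can be posed as a minimax log-loss regret problem, and Shayovitz and Feder stated that its optimal selection policy is deterministic. In this work, the statement is shown to fail already for homogeneous linear separators, and the cost of determinism is bounded from both sides. The setting is binary classification with repeatable queries and a known binary asymmetric noise channel whose crossover probabilities are positive. First, it is proved that a deterministic policy can replace its coins by label noise. For a fixed label budget and accuracy, $(1+o(1))\ln d/h$ extra labels suffice as the VC dimension $d$ grows, where $h$ is the largest label entropy that a single feature guarantees. A family of linear separators needs this many. Next, for finite VC dimension, a randomized regret exponent $E$ is shown to yield a deterministic exponent of at least $(1/E+1/H_\beta)^{-1}$, where $H_\beta$ is a Rényi entropy of the noise. For every such channel, a fixed finite-dimensional family of linear separators on a restricted pool is constructed for which determinism strictly lowers the exponent. For symmetric noise, the worst-case deterministic exponent is $E-E^2/h+o(E^2)$ as $E\to0$. For fixed $0<E<\frac14\ln2$ and vanishing symmetric noise, it is asymptotic to the crossover probability.**

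***Index Terms*—Minimax learning, active learning, randomization, Rényi entropy, posterior matching.**

## I. Introduction

In active learning, each feature to be labeled is chosen in light of the labels already received. The selection policy may be deterministic, or it may also toss coins. When the unknown model is drawn from a known prior, the coins are useless, since their best outcome can be fixed in advance. When the model is chosen in the worst case, it can be fitted to the policy, and a predictable policy may pay for being predictable.

Shayovitz and Feder [1] formulated active learning as the minimization of the worst-case log-loss regret, and identified this regret with a conditional capacity. They then studied linear separators under asymmetric label noise by means of Posterior Matching (PM) [2]. Theorem 2 of [1] asserts that the minimax policy is deterministic. This would be a useful reduction, because PM and criteria such as BALD [3] produce deterministic policies. Other analyses of noisy active learning, both minimax [4], [5] and Bayesian [6], concentrate on label complexity and not on the role of randomization.

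The value of randomization is well studied elsewhere. It can be eliminated from decision problems with finitely many parameters and actions and atomless observations [7]. It is useful in noiseless query complexity [8], [9] and in minimax experimental design [10], [11], and an exponential gap for oracle-based learning of thresholds was recently given in [12]. Gaps for noiseless oracles do not carry over to noisy labels, because a deterministic policy which reacts to noise follows a random path.

The closest earlier idea comes from identification with feedback. Ahlswede and Dueck [13] showed that a deterministic encoder can create common randomness by repeatedly sending the input with the largest output entropy. Ahlswede [14] and Newman [15] showed how to shorten a random seed by sampling. The upper bound below combines these ideas. In learning, however, informative queries are noisy too, so the randomness might be available at no cost while the policy learns. The main lower bound shows that this is not so, even in fixed dimension and on the exponential scale. To the best of our knowledge, neither such an exponent gap nor the sharp constants below were known.

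The rest of the paper proceeds as follows. Section II defines the problem and gives a counterexample in the separator model of [1]. Section III gives a derandomization bound for classes of finite VC dimension. Section IV shows, using families of linear separators on restricted pools, that this bound is sharp in its dependence on the dimension and in two limiting regimes of the exponent. The longer proofs appear in the appendices.

## II. Randomized and Deterministic Selection Policies

A *problem* consists of a pool $\mathcal X$, a test distribution $\mu$ on $\mathcal X$, and a class of functions $f_\theta:\mathcal X\to\{0,1\}$. A query $x$ returns the clean label $v=f_\theta(x)$ through a Binary Asymmetric Channel (BAC) with output laws $W_v$:

$$W_0(1)=q,\qquad W_1(0)=p,\qquad 0<q\le p,\qquad p+q<1. \tag{1}$$

The channel is known, a feature may be queried repeatedly, and the noise is independent across queries. The condition $q\le p$ only fixes the names of the labels. Logarithms are natural, and the usual measurability conditions for suprema over $\theta$ are assumed.

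A problem is *linear of dimension $d$* if its features and hypotheses can be represented by vectors in $\mathbb R^d$ so that $f_w(x)=\mathbf 1[w^Tx>0]$. The pool and the set of normal vectors may be proper subsets of $\mathbb R^d$. The VC dimension is then at most $d$.

After $N$ queries, a learner outputs a predictor $\hat P$. Its regret is

$$r(\theta)=\mathbb E_\theta\, D\big(W_{f_\theta(X)}\,\big\|\,\hat P(\cdot|X,X^N,Y^N)\big),\qquad X\sim\mu. \tag{2}$$

A deterministic policy is a binary tree of depth $N$ with a feature at each of its $2^N-1$ internal nodes. A randomized policy draws such a tree using an independent seed. Denote by $R_N$ the infimum of $\sup_\theta r(\theta)$ over all policies and learners, as in [1, Eq. (3)]. Denote by $R_N^{\rm det}$ the same infimum over deterministic policies. The corresponding exponents are

$$E^{\rm ran}=\liminf_{N\to\infty}-\tfrac1N\ln R_N,\qquad E^{\rm det}=\liminf_{N\to\infty}-\tfrac1N\ln R^{\rm det}_N.$$

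*Remark 1:* The learner may be given the seed. Indeed, the law of the seed given $(X^N,Y^N)$ does not depend on $\theta$, and averaging the predictor over this law does not increase (2). Also, clipping $\hat P(1|\cdot)$ to $[q,1-p]$ does not increase (2). After clipping, every divergence in (2) is at most $B=\ln(1/q)$.

Let $C_W$ be the capacity of the BAC, and let $I_u>0$ be its mutual information under a uniform input.

*Lemma 1:* Fix a deterministic policy, and let $P_\theta$ be the law of $Y^N$. For every learner and all $\theta,\theta'$,

$$\max\{r(\theta),r(\theta')\}\ge I_u\,\mu(f_\theta\ne f_{\theta'})\sum_{y^N}\min\{P_\theta(y^N),P_{\theta'}(y^N)\}.$$

*Proof:* Every distribution $\hat P$ satisfies $D(W_0\|\hat P)+D(W_1\|\hat P)\ge2I_u$. Apply this within $r(\theta)+r(\theta')$ to each path $y^N$ and each test feature on which the hypotheses disagree. ∎

*Theorem 1 (Randomization Is Necessary):* Consider all homogeneous linear separators in $\mathbb R^d$, with pool $\mathbb R^d$ and $\mu$ uniform on the unit ball. If $2\le2^N\le d$, then

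$$R_N<I_u=R_N^{\rm det}.$$

*Proof:* A deterministic tree contains fewer than $d$ features, so some unit vector $w$ is orthogonal to all of them. The hypotheses $w$ and $-w$ induce the same law on $Y^N$ and disagree $\mu$-almost everywhere. Lemma 1 gives $R_N^{\rm det}\ge I_u$, and the constant predictor $(W_0+W_1)/2$ attains this value.

Now query a single $X_1\sim\mu$ and use the Bayes predictor for the uniform prior on $w$. By rotation invariance, its regret is the same for all $w$. It therefore equals

$$I(w;Y|X,X_1,Y_1)=I_u-I(Y;Y_1|X,X_1).$$

The last term is positive, since $Y$ and $Y_1$ are correlated whenever $X$ and $X_1$ are not orthogonal. ∎

*Remark 2:* The argument in [1, App. B] optimizes the policy with the prior held fixed. It supports the statement that each prior has a deterministic best response. In the minimax problem, the prior is chosen after the policy, so this statement does not suffice.

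## III. Label Noise as a Source of Randomness

In this section, an approximate version of [1, Th. 2] is established. Define

$$\eta=\begin{cases}\min\{p,1-p\}&\text{if some feature has clean label 1 under every }\theta,\\ q&\text{otherwise.}\end{cases}$$

With $h$ the binary entropy function, $h(\eta)=\max_x\min_\theta H(W_{f_\theta(x)})$. For symmetric noise, $\eta$ is simply the crossover probability. Given $E>0$, define $\beta=\beta(E)>1$ and $H_\beta$ by

$$\eta^\beta+(1-\eta)^\beta=e^{-E},\qquad H_\beta=\frac{E}{\beta-1}. \tag{3}$$

Thus $H_\beta$ is the Rényi entropy of order $\beta$ of a Bernoulli($\eta$) variable.

*Theorem 2 (Derandomization):* Suppose that the VC dimension is at most $d$, where $d\ge1$.

(a) There is a constant $c=c(p,q)$ such that, for $n\ge0$ and $k\ge1$ with $\Delta=kh(\eta)-\ln(d(n+k))>0$,

$$R^{\rm det}_{n+k}\le R_n+c\,e^{-\Delta^2/(ck)}. \tag{4}$$

(b) Suppose that $R_n\le Ae^{-En}$ for all $n\ge0$, where $A\ge1$ and $E>0$. There is a constant $c'=c'(p,q,E)$ such that, for all $N\ge1$,

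$$R_N^{\rm det}\le c'N\,d^{\,1-1/\beta}\big(Ae^{-EN}\big)^{1/\beta}. \tag{5}$$

Appendix A contains the proof. Applying (b) to exponents which increase to $E$ shows that, for finite VC dimension,

$$E^{\rm ran}\ge E\quad\Longrightarrow\quad E^{\rm det}\ge\frac E\beta=\Big(\frac1E+\frac1{H_\beta}\Big)^{-1}. \tag{6}$$

The policy behind Theorem 2 queries one noisy feature until the observed sequence is unlikely under every hypothesis. It then uses this sequence to choose a tree from a fixed list. Selecting features for their noise is usually regarded as a defect of uncertainty sampling [1]. For a deterministic minimax policy, it provides protection against a model fitted to the tree.

## IV. Lower Bounds for Linear Separators

### A. Dependence on the Dimension

The first construction delays the regret curve of an arbitrary problem $\mathcal P$. For an integer $a\ge1$, let $\mathcal P_a$ have pool $\mathcal X\times[0,1]$, test distribution $\mu\times\mathrm{Unif}[0,1]$, and hypotheses

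$$f_{\theta,S}(x,s)=f_\theta(x)\,\mathbf 1[s\notin S],\qquad S\subset[0,1],\quad |S|\le a.$$

This problem has $\eta=q$. If $\mathcal P$ is linear of dimension $d_0$, then $\mathcal P_a$ is linear of dimension $d=(2a+1)d_0$, because its label is $\mathbf 1[\,w^Tx\prod_{s'\in S}(s-s')^2>0\,]$.

*Theorem 3:* For all $n\ge0$, $R_n(\mathcal P_a)=R_n(\mathcal P)$. If $k\ge1$ and $\Delta'=\ln(a/k)-kh(q)>0$, then

$$R^{\rm det}_{n+k}(\mathcal P_a)\ge\big(1-e^{-2\Delta'^2/(kB^2)}\big)R_n(\mathcal P). \tag{7}$$

The proof is given in Appendix B. To compare (7) with (4), fix a linear problem $\mathcal P$, a budget $n$ and a tolerance $\gamma>0$. There is a constant $c$ such that, for large $a$,

$$R^{\rm det}_{n+k}(\mathcal P_a)\ \begin{cases}\le R_n+\gamma&\text{if } k\ge \ln d/h(q)+c\sqrt{\ln d},\\[2pt] \ge R_n-\gamma&\text{if } 0\le k\le \ln d/h(q)-c\sqrt{\ln d}.\end{cases}$$

The delay is therefore $\ln d/h(q)$ labels, up to a lower-order term.

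*Remark 3:* Let $\mathcal P$ have one feature and two hypotheses which disagree on it, so that $R_0=C_W$. In $\mathcal P_a$, passive sampling from the test distribution gives exponentially decaying regret, uniformly in $a$. For fixed $\epsilon>0$ and $a\to\infty$, every deterministic active policy with at most $(1-\epsilon)\ln a/h(q)$ labels has worst-case regret at least $C_W-o(1)$.

### B. Loss of Exponent in Fixed Dimension

Theorem 3 leaves open whether the exponent of a single problem can suffer. For a finite class it cannot: fixing the seed which minimizes the sum of the regrets gives $R_N^{\rm det}\le|\Theta|R_N$. The next theorem shows that finite dimension is not enough.

Its statement uses a tilted channel. Fix $\rho\in(0,1]$ and let $\alpha=1/(1+\rho)$. The function $Q\mapsto\sum_yW_v(y)^\alpha Q(y)^{1-\alpha}$ is strictly concave, with maximum 1 at $Q=W_v$. Hence there is a unique $Q$ strictly between $W_0$ and $W_1$ at which the functions for $v=0$ and $v=1$ agree. Write their common value as $e^{-\alpha E_\rho}$, and define the distributions $\tilde W_v=e^{\alpha E_\rho}W_v^\alpha Q^{1-\alpha}$. Then

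$$W_v(y)=e^{-E_\rho}\,\tilde W_v(y)\Big(\frac{\tilde W_v(y)}{Q(y)}\Big)^{\rho}. \tag{8}$$

The number $E_\rho$ is Gallager's function [16], maximized over the input distribution. Each $\tilde W_v$ lies strictly between $W_v$ and $Q$, so $Q=\nu_0\tilde W_0+\nu_1\tilde W_1$ for a positive probability vector $(\nu_0,\nu_1)$. Set

$$\kappa=\frac1{\min_v\nu_v},\qquad b=\max_v\sum_y\sqrt{\tilde W_v(y)Q(y)}<1,$$

$$\tilde C=\min_vD(\tilde W_v\|Q),\qquad \tilde h=\max_vH(\tilde W_v).$$

The parameter $\rho$ is called *admissible* if $\kappa^{2\rho}b<1$.

By uniqueness, $Q$ and $E_\rho$ are continuous in $\rho$. The ratio $E_\rho/\rho$ is the Rényi divergence of order $\alpha$ of either $W_v$ from $Q$. As $\rho\to0$, every limit point of $Q$ therefore satisfies $D(W_0\|Q)=D(W_1\|Q)$, which identifies it as the capacity-achieving output law. Consequently,

$$E_\rho/\rho\to C_W,\qquad\tilde C\to C_W,\qquad\tilde h\to h(p), \tag{9}$$

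while $\kappa$ stays bounded and $b$ stays bounded away from 1. All sufficiently small $\rho$ are thus admissible.

*Theorem 4 (Exponent Gap):* For every admissible $\rho$ and every $\epsilon>0$, there is a linear problem of finite dimension, independent of $N$ and with $\eta=\min\{p,1-p\}$, such that

$$E^{\rm ran}\ge E_\rho-\epsilon, \tag{10}$$

$$E^{\rm det}\le\ln\frac1{1-\eta}+\epsilon. \tag{11}$$

If $\rho\tilde C\le\tilde h$, the same problem also satisfies

$$E^{\rm det}\le E_\rho-\frac{(\rho\tilde C)^2}{\rho\tilde C+\tilde h}+\epsilon. \tag{12}$$

Both upper bounds remain valid if $E^{\rm det}$ is defined with $\limsup$.

Taking $\rho$ and then $\epsilon$ small gives $E^{\rm det}<E^{\rm ran}$ for every channel (1). The problem is constructed next. Inequality (10) is proved in Appendix C, and (11) and (12) are proved in Appendix D.

### C. The Construction

Let $\delta>0$ be small, with $1/\delta$ an integer, and put

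$$K=2/\delta,\qquad a=2K(1+1/\delta),\qquad d_1=2K+8K^2/\delta^2.$$

Choose unit vectors $\mathbf e_1,\mathbf e_2,\ldots$ in $\mathbb R^{d_1}$ such that, for some $c_1\in(0,1)$,

$$\mathrm{dist}(\mathbf e_i,V)\ge c_1\,i^{-\delta^2/(4K)} \tag{13}$$

whenever $V$ is spanned by fewer than $2K$ predecessors of $\mathbf e_i$. This can be done successively. There are at most $i^{2K}$ such subspaces, and each excludes at most a fraction $c(d_1)\,c_1^{d_1-2K}i^{-2K}$ of the sphere. The total is below 1 when $c_1$ is small.

A hypothesis is a triple $\theta=(g,j,S)$. Here $g$ lies in the unit ball of $\mathbb R^{d_1}$, $j\in\{1,2,\ldots\}\cup\{\infty\}$, and $S$ is a set of at most $a$ positive integers. Let $w=e^{-j}$ and, for $i\ge1$,

$$u_i=i^\delta g^T\mathbf e_i,\qquad \pi_S(i)=i^2\prod_{s\in S}(i-s)^2,\qquad w_i=\frac{w\,\pi_S(i)}{1+\pi_S(i)}.$$

Thus

$$w_i=0\ \text{ for } i\in S,\qquad 0\le w-w_i\le i^{-2}\ \text{ for } i\notin S. \tag{14}$$

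The pool contains two kinds of features.

- A *comparison* $(i,\sigma,z)$, with $i\ge1$, $\sigma\in\{0,1\}$ and $z\in\mathbb R$, has clean label $\mathbf 1[z>u_i+\sigma w_i]$. The comparisons with a given $i$ form *block* $i$.
- A *test feature* $l\in\{1,2,\ldots\}$ has clean label $\mathbf 1[l=j]$ and test probability $\mu(l)=(e^\rho-1)e^{-\rho l}$.

This problem is linear. A comparison has label 1 exactly when

$$(1+\pi_S(i))(z-u_i)-\sigma w\,\pi_S(i)>0,$$

and the left side is a linear form in $(1,i,\ldots,i^{2a+2})\otimes(z,\sigma,i^\delta\mathbf e_i)$. Test features use three further coordinates and the form $\frac12-(l-j)^2$, or $-1$ if $j=\infty$. The comparison $(1,0,2)$ always has label 1, so $\eta=\min\{p,1-p\}$.

The intuition is as follows. To detect a small shift $w$, a policy must locate the threshold of some block precisely, and work on one block says little about the others. The blocks in $S$ conceal the shift. A randomized policy avoids them by choosing a random block at the start. A deterministic policy becomes unpredictable only later, when much of its work can no longer be moved to a new block.

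### D. Sharpness of the Exponent Bound

For a given channel, let $\mathcal E(E)$ be the infimum of $E^{\rm det}$ over problems of finite VC dimension with $E^{\rm ran}\ge E$ and $\eta=\min\{p,1-p\}$. For symmetric noise, the last condition holds for every problem.

*Theorem 5:* (a) For every channel (1),

$$\mathcal E(E)=E-\frac{E^2}{h(p)}+o(E^2)\qquad\text{as }E\to0.$$

(b) For $p=q=\eta$ and fixed $0<E<\frac14\ln2$,

$$\mathcal E(E)=(1+o(1))\,\eta\qquad\text{as }\eta\to0.$$

*Proof:* (a) As $E\to0$, we have $\beta\to1$ and $H_\beta\to h(p)$, so (6) gives the lower bound. For the upper bound, continuity and (9) provide $\rho=O(E)$ with $E_\rho=E+E^3$. Then $\rho\tilde C=(1+o(1))E$. Apply (10) and (12) with $\epsilon=E^3$.

(b) For small $\eta$, (3) gives $\beta\ge2$. Monotonicity of $\ell_\beta$ norms then gives

$$E/\beta\ge-\tfrac12\ln\big(\eta^2+(1-\eta)^2\big)=(1+o(1))\eta.$$

Conversely, fix $\rho<1/4$ with $\rho\ln2>E$. By symmetry, $Q$ is uniform and $\kappa=2$. As $\eta\to0$, we have $b\to2^{-1/2}$ and $E_\rho\to\rho\ln2$. Hence $\rho$ is admissible and $E_\rho>E$ for small $\eta$. Apply (10) and (11) with $\epsilon\to0$. ∎

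The bound (6) is thus asymptotically attained at both ends of the Rényi scale: at the Shannon entropy in (a), and at the min-entropy in (b). In particular, the ratio $E^{\rm ran}/E^{\rm det}$ has no bound which is uniform in the noise level.

## V. Conclusion

In this work, minimax selection policies for log-loss active learning were shown to require randomization. For classes of finite VC dimension with two-sided label noise, the noise can replace the coins, at a cost in labels governed by its entropy. Families of linear separators on restricted pools show that the resulting delay in the dimension is sharp. They also show that the loss of exponent is real and is sharp in the two regimes of Theorem 5.

The exact value of $\mathcal E(E)$ between these regimes remains open, as does the sharp exponent for problems with $\eta=q<p$. No exponent gap is claimed for the full class of separators with unrestricted queries.

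## Appendix A
## Proof of Theorem 2

Two standard facts about a class of VC dimension at most $d$ are used. It induces at most $(m+1)^d$ patterns on $m$ features [17]. For $0<\tau<1$, it has a $\tau$-cover in $L_1(\mu)$ with at most $e(d+1)(2e/\tau)^d$ members [18].

### A. The Seed

Let $x_0$ be a feature whose clean label is always 1, if one exists, and an arbitrary feature otherwise. Let $\mathcal V$ be the set of its possible clean labels. Then $\min_yW_v(y)\ge\eta$ for $v\in\mathcal V$.

Write $W_v(y^t)=\prod_{s\le t}W_v(y_s)$. Fix $\tau\in(0,1)$ and query $x_0$ until the time

$$T=\min\Big\{t:\max_{v\in\mathcal V}W_v(Y^t)\le\tau\Big\}.$$

This is a parsing rule of Tunstall type [19]. The possible strings $Y^T$ form a finite complete prefix set $\mathcal Z$. Let $\mathbb P_v$ and $\mathbb E_v$ refer to i.i.d. labels with law $W_v$, and put $R_n=B$ for $n<0$.

*Lemma 2:* There is a constant $c=c(p,q)$ such that, for all $N\ge1$ and $\lambda\in(0,1]$,

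$$R_N^{\rm det}\le(1+\lambda)\max_{v\in\mathcal V}\mathbb E_vR_{N-T}+c\,dN\tau/\lambda. \tag{15}$$

*Proof:* If $\tau<q^N$, then $T>N$ always and the claim is trivial. Assume therefore that $\ln(1/\tau)\le NB$.

For each $z\in\mathcal Z$ with $|z|\le N$, take a randomized policy and a clipped learner with $N-|z|$ labels and worst-case regret at most $R_{N-|z|}+\tau$. Draw their seeds $\omega_z$ independently, and attach the resulting trees after the corresponding strings $z$. If $T>N$, use any clipped predictor. Each choice of the seeds gives a deterministic tree of depth $N$.

Take a $\tau$-cover as above, and assign to each $\theta$ a nearest member $\bar f_\theta$. Let $\ell_z(\theta)$ be the regret of the tree attached at $z$ when training labels come from $f_\theta$ and test labels from $\bar f_\theta$. It differs from the true regret of that tree by at most $B\tau$. With $v=f_\theta(x_0)$, define

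$$U_z(\theta)=W_v(z)\,\ell_z(\theta)\in[0,B\tau].$$

The regret of the whole tree satisfies

$$r(\theta)\le\sum_zU_z(\theta)+B\tau+B\,\mathbb P_v(T>N), \tag{16}$$

and averaging over the seeds gives

$$\mathbb EU_z(\theta)\le W_v(z)\big(R_{N-|z|}+(1+B)\tau\big). \tag{17}$$

For fixed seeds, the vector $(U_z(\theta))_z$ is determined by $\bar f_\theta$ and by the values of $f_\theta$ on at most $2^N-1$ features. It therefore takes at most $M=2^{Nd}e(d+1)(2e/\tau)^d$ values, and $\ln M\le cdN$.

We use symmetrization with an offset, as in [20]. Let $U'_z$ be computed from independent copies of the seeds, and let $\varepsilon_z$ be independent uniform signs. Note that

$$U_z-(1+\lambda)U_z'=(1+\tfrac\lambda2)(U_z-U_z')-\tfrac\lambda2(U_z+U_z').$$

Apply Jensen's inequality, exchange each seed with its copy according to $\varepsilon_z$, and split the supremum. This yields

$$\mathbb E\sup_\theta\sum_z\big(U_z-(1+\lambda)\mathbb EU_z\big)\le\mathbb E\sup_\theta\sum_z\big((2+\lambda)\varepsilon_z-\lambda\big)U_z. \tag{18}$$

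For $s=2\lambda/(9B\tau)$ and fixed seeds,

$$\mathbb E_\varepsilon\, e^{s((2+\lambda)\varepsilon_z-\lambda)U_z}\le e^{9s^2U_z^2/2-s\lambda U_z}\le1.$$

The right side of (18) is a maximum over at most $M$ vectors, so it is at most $(\ln M)/s$. Fix seeds for which the supremum on the left is at most this value. Then (16) and (17) give (15). ∎

### B. Proof of Part (a)

Take $N=n+k$, $\ln(1/\tau)=kh(\eta)-\Delta/2$ and $\lambda=e^{-\Delta/4}$. Then $dN\tau/\lambda=e^{-\Delta/4}$.

For $v,v'\in\mathcal V$, the variable $-\ln W_{v'}(Y)$ lies in $[0,B]$. Its mean under $W_v$ is at least $H(W_v)\ge h(\eta)$. Hoeffding's inequality and a union bound over $v'$ give

$$\mathbb P_v(T>k)\le2e^{-\Delta^2/(2kB^2)}.$$

Since $R_m$ is nonincreasing and at most $B$, we have $\mathbb E_vR_{N-T}\le R_n+B\,\mathbb P_v(T>k)$. Finally, $\Delta\le k$ implies $\Delta\ge\Delta^2/k$. Substitution in (15) proves (4).

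### C. Proof of Part (b)

For $v\in\mathcal V$, convexity and (3) give $\sum_yW_v(y)^\beta e^E\le1$. Induction on the prefix tree then gives

$$\sum_{z\in\mathcal Z}W_v(z)^\beta e^{E|z|}\le1.$$

By the stopping rule, each $z\in\mathcal Z$ has $W_{v'}(z)\ge q\tau$ for some $v'\in\mathcal V$. Hence $\sum_ze^{E|z|}\le2(q\tau)^{-\beta}$. Since $W_v(z)\le\tau$,

$$\mathbb E_ve^{ET}\le2q^{-\beta}\tau^{1-\beta}.$$

The bound $R_n\le(1+B)Ae^{-En}$ holds for all integers $n$. Take $\lambda=1$ and $\tau=(Ae^{-EN}/d)^{1/\beta}$, so that $Ae^{-EN}\tau^{1-\beta}=d\tau$. If $\tau<1$, then (15) gives $R_N^{\rm det}\le c'Nd\tau$, which is (5). If $\tau\ge1$, the same bound follows from $R_N^{\rm det}\le B$. ∎

## Appendix B
## Proof of Theorem 3

A policy for $\mathcal P$ can be run in $\mathcal P_a$ by attaching a uniform $s$ to each query, since $s\notin S$ almost surely. Conversely, a policy for $\mathcal P_a$ can be run in $\mathcal P$ by taking $S=\emptyset$ and averaging its predictor over the test coordinate $s$. By convexity, this averaging does not increase the regret. Thus $R_n(\mathcal P_a)=R_n(\mathcal P)$.

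Now fix a deterministic policy and a learner for $\mathcal P_a$ with $n+k$ labels. Let

$$\mathcal Z=\{z\in\{0,1\}^k:W_0(z)\ge k/a\}.$$

Then $|\mathcal Z|\le a/k$, and Hoeffding's inequality gives $W_0(\mathcal Z)\ge1-e^{-2\Delta'^2/(kB^2)}$.

Let $S$ consist of the second coordinates of the first $k$ queries along the paths in $\mathcal Z$. Then $|S|\le a$. Under every hypothesis $(\theta,S)$, all these queries have clean label 0, so each $z\in\mathcal Z$ occurs with probability $W_0(z)$.

Construct a randomized policy for $\mathcal P$ as follows. Draw $z$ from $W_0$ conditioned on $\mathcal Z$, and continue the given tree from $z$. Answer a query $(x,s)$ by querying $x$ if $s\notin S$, and by a private draw from $W_0$ otherwise. Average the final predictor over $s$. This uses at most $n$ labels, and its regret under $\theta$ is at most $r(\theta,S)/W_0(\mathcal Z)$. Taking the supremum over $\theta$ proves (7). ∎

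## Appendix C
## Proof of Theorem 4: The Randomized Policy

The policy runs PM for the tilted channel inside a random block. Updating with a tilted noise level goes back to Burnashev and Zigangirov [21], and the contraction at a fixed point is similar to an argument in [22]. In this appendix and the next, $c$ denotes constants which may depend on the problem, but not on $N$, the hypothesis or the policy.

### A. An Ideal Search Problem

Let $J$ be the least integer with $e^{-\rho J}\le2^{-N}e^{-NE_\rho}$, so that $J=O(N)$. Put

$$I=\lceil e^J\rceil,\qquad L=(2I)^\delta,\qquad\mathcal W=\{0,e^{-1},\ldots,e^{-J}\}.$$

In the ideal problem, $(u,w)$ has the uniform prior $\Pi$ on $[-2L,2L]\times\mathcal W$. A query $(\sigma,z)$ has clean label $\mathbf 1[z>\xi_\sigma]$, where $\xi_\sigma=u+\sigma w$.

Let $\tilde{\mathbb P}$ denote the law when labels pass through $\tilde W$. Let $\psi_t$ be the corresponding posterior density with respect to $\Pi$ after $t$ labels. The policy alternates between $\sigma=0$ and $\sigma=1$, and chooses $z$ so that $\{\xi_\sigma<z\}$ has posterior probability $\nu_1$. This is possible because $\xi_\sigma$ has no atoms. At the end, it draws $(\hat u,\hat w)$ from $\psi_N\,d\Pi$.

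*Lemma 3:* If this procedure is run over the true channel $W$, with $(u,w)\sim\Pi$, then

$$\mathbb E|\hat w-w|^\rho\le cN^4L^\rho e^{-NE_\rho}.$$

*Proof:* Under $\tilde{\mathbb P}$, each label has law $Q$ given the earlier labels. Each update therefore multiplies $\psi_t$ by $\tilde W_v(y)/Q(y)\le\kappa$. By (8),

$$\mathbb E|\hat w-w|^\rho=e^{-NE_\rho}\,\tilde{\mathbb E}\big[(\psi_N(u,w)\,|\hat w-w|)^\rho\big]. \tag{19}$$

Fix $t$, $\sigma$ and a point $x$ determined by $y^t$. For $s\ge t$, let $F_s$ be the posterior probability of $\{\xi_\sigma<x\}$ after $s$ labels. In conditional expectation, one query multiplies $\sqrt{F_s(1-F_s)}$ by the Bhattacharyya coefficient between the label laws given this event and given its complement. This coefficient is at most 1.

For a query of type $\sigma$, it is at most $b$. Indeed, if $F_s\le\nu_1$, the two laws are $\tilde W_1$ and $(1-\gamma)\tilde W_1+\gamma\tilde W_0$, with $\gamma=\nu_0/(1-F_s)\ge\nu_0$. Their coefficient is concave in $\gamma$ and maximal at $\gamma=0$, so it is at most its value at $\gamma=\nu_0$. The case $F_s\ge\nu_1$ is symmetric.

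Under $\tilde{\mathbb P}$ and given $y^N$, the pairs $(u,w)$ and $(\hat u,\hat w)$ are independent posterior samples. Writing $\hat\xi_\sigma=\hat u+\sigma\hat w$, we obtain

$$\tilde{\mathbb P}\big(x\text{ lies between }\xi_\sigma\text{ and }\hat\xi_\sigma\,\big|\,y^t\big)=\tilde{\mathbb E}\big[2F_N(1-F_N)\,\big|\,y^t\big]\le b^{\lfloor(N-t)/2\rfloor}. \tag{20}$$

Let $(\sigma_s,z_s)$ be the queries, and define

$$\mathcal U_t=\{\pm2L\}\cup\{z_s-\sigma_sw':s\le t,\ w'\in\mathcal W\}.$$

Let $\mathcal S_t$ be the event that, for some $\sigma$, a point of $\mathcal U_t+\mathcal W$ lies between $\xi_\sigma$ and $\hat\xi_\sigma$. This set has $O(N^3)$ points, so (20) gives

$$\tilde{\mathbb P}(\mathcal S_t)\le cN^3b^{(N-t)/2}. \tag{21}$$

Almost surely, $u$ lies in an open interval $(u^-,u^+)$ between consecutive points of $\mathcal U_t$. The function $\psi_t(\cdot,w)$ is constant there, so

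$$\psi_t(u,w)(u^+-u^-)\le4L(J+1).$$

If $\mathcal S_t$ fails, both $\hat u$ and $\hat u+\hat w-w$ lie in this interval. In that case,

$$\psi_N(u,w)\,|\hat w-w|\le4L(J+1)\kappa^{N-t}.$$

The left side is also always at most $\kappa^N$. Considering the first $t$, if any, at which $\mathcal S_t$ occurs, we get

$$(\psi_N(u,w)\,|\hat w-w|)^\rho\le(4L(J+1))^\rho\Big(1+\sum_{t=0}^N\kappa^{\rho(N-t+1)}\mathbf 1_{\mathcal S_t}\Big).$$

Admissibility means that $\kappa^\rho\sqrt b<1$. The lemma follows from (19) and (21). ∎

### B. Reduction to the Ideal Problem

Fix a hypothesis $(g,j,S)$, with $w=e^{-j}$. Let $\bar w=w$ if $j\le J$, and $\bar w=0$ otherwise.

The policy draws $i$ uniformly from $\{I+1,\ldots,2I\}$ and $\zeta$ uniformly from $[-L,L]$. It implements the ideal query $(\sigma,z)$ by the comparison $(i,\sigma,z-\zeta)$. Given $i$, the variable $u=u_i+\zeta$ lies in $[-2L,2L]$ and has density at most $1/(2L)$. The law of $(u,\bar w)$ is therefore at most $2(J+1)\Pi$.

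All clean labels in the tree agree with those of the ideal parameter $(u,\bar w)$, unless $i\in S$ or some node has $z-u$ between $w_i$ and $\bar w$. By (14), this exception has probability at most

$$a/I+2^N(I^{-2}+e^{-J})\le ce^{-NE_\rho}.$$

At test feature $l$, the learner predicts $W_1$ if $e^{-l}=\hat w$, and $W_0$ otherwise. Distinct $w',w''\in\mathcal W$ satisfy $\max\{w',w''\}\le2|w'-w''|$. The test mass on which the prediction is wrong is thus at most $c|\hat w-\bar w|^\rho+ce^{-\rho J}$. By Lemma 3,

$$R_N\le cN^5L^\rho e^{-NE_\rho}.$$

Since $L^\rho\le ce^{\delta N(E_\rho+\ln2)}$, inequality (10) holds for small $\delta$. ∎

## Appendix D
## Proof of Theorem 4: Deterministic Policies

Fix a deterministic policy with $N$ labels, and a learner with worst-case regret $R$. All estimates are uniform over the policy and the learner. Constants in terms $O(\delta N)$ depend only on $p,q,\rho$, once $N$ is large enough for the given $\delta$.

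### A. Depth and Regret

Let $P_g$ be the law of the path $y=y^N$ under the hypothesis $(g,\infty,\emptyset)$. The *depth* $m_i(g,y)$ of block $i$ is the largest integer $m\ge1$ such that some comparison $(i,\sigma,z)$ on the path satisfies $|z-u_i|\le e^{-m}$. It is 0 if there is no such integer, and infinite if some such comparison has $z=u_i$.

*Lemma 4:* For every $g$, every set $S$ of at most $a$ blocks, and every integer $m\ge0$,

$$R\ge e^{-\rho m-c\sqrt N}\,P_g\big(m_i\le m\text{ for all }i\notin S\big). \tag{22}$$

*Proof:* Let $k=\lceil\sqrt N\rceil$. On every path, one of the test features $m+1,\ldots,m+k$ is queried at most $k$ times. Hence, for some $j$ in this range, the paths which query $j$ at most $k$ times carry at least a fraction $1/k$ of the probability in (22).

Compare $(g,\infty,\emptyset)$ with $\theta'=(g,j,S)$ on these paths. Comparisons in blocks of $S$ have the same clean labels by (14). So do all other comparisons, since $|z-u_i|>e^{-m-1}\ge w_i$. Only the queries to test feature $j$ differ, and thus $P_{\theta'}(y)\ge q^kP_g(y)$. The two hypotheses disagree on test mass $\mu(j)\ge(e^\rho-1)e^{-\rho(m+k)}$. Lemma 1 completes the proof. ∎

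From now on, let $g$ be uniform on the unit ball. For a single block,

$$\Pr\big(|z-u_i|\le e^{-m}\big)\le c\,i^{-\delta}e^{-m}.$$

Call $g$ *regular* if, on every path, all depths are at most $N$ and all blocks $i>e^{N/\delta}$ have depth 0. A union bound over the nodes shows that $g$ is regular with probability at least $1-c2^Ne^{-N}$.

Consider distinct blocks $i_1,\ldots,i_k\le e^{N/\delta}$, with $k\le2K$. By (13), their vectors span a parallelepiped of volume at least $c_1^{2K}e^{-\delta N/2}$. The joint density of $(u_{i_1},\ldots,u_{i_k})$ is therefore at most $ce^{\delta N/2}$. For any fixed numbers $z_r$ and $n_r$,

$$\Pr\big(|z_r-u_{i_r}|\le e^{-n_r}\text{ for all }r\le k\big)\le c\exp\Big(\frac{\delta N}2-\sum_rn_r\Big). \tag{23}$$

### B. Proof of (11)

By (23), the probability that $g$ is regular and some path has $K$ blocks of depth above $\delta N$ is at most

$$c\,2^NN^Ke^{\delta N/2-K\delta N}.$$

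This tends to zero, since $K\delta=2$. Fix a regular $g$ for which there is no such path.

The path which takes a most likely label at each step has $P_g$-probability at least $(1-\eta)^N$. Let $S$ be its set of blocks of depth above $\delta N$, so that $|S|<K\le a$. Lemma 4 with $m=\lfloor\delta N\rfloor$ gives

$$R\ge(1-\eta)^Ne^{-\rho\delta N-c\sqrt N}.$$

This proves (11) for small $\delta$.

### C. Past Labels Help in Only a Few Blocks

Let $\tilde P_g$ be the path law under $(g,\infty,\emptyset)$ when labels pass through $\tilde W$, and let $\tilde{\mathbb P}$ be the joint law of $g$ and the path. With $v_s$ the clean labels, define

$$\imath_t=\sum_{s\le t}\ln\frac{\tilde W_{v_s}(y_s)}{Q(y_s)}.$$

Writing $Q$ also for its product measure, (8) gives

$$\tilde P_g(y^t)=Q(y^t)e^{\imath_t},\qquad P_g(y)=\tilde P_g(y)\,e^{-NE_\rho+\rho\imath_N}. \tag{24}$$

A *witness at time $t$* is a set $G$ of one or two blocks, each of positive depth on the full path, such that

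$$\sum_{i\in G}m_i>\imath_N-\imath_t+\delta N. \tag{25}$$

A witness is thus located more precisely than the labels after time $t$ can account for. Let $\mathcal B_t(S)$ be the event that some witness at time $t$ is disjoint from $S$.

The next lemma is in the spirit of presampling [23]. Its proof repeats the remainder of the experiment, in the manner of [24].

*Lemma 5:* Fix $0\le t\le N$. With $\tilde{\mathbb P}$-probability $1-o(1)$, uniformly in $t$, the vector $g$ is regular and there is a set $S_t=S_t(g,y^t)$ of at most $2K$ blocks such that

$$\tilde{\mathbb P}\big(\mathcal B_t(S_t)\,\big|\,g,y^t\big)\le\delta/4.$$

For $t=0$, one may take $S_0=\emptyset$.

*Proof:* Call $(g,y^t)$ bad if $g$ is regular and no such set exists. Given $(g,y^t)$, draw $K$ independent continuations $y^{(1)},\ldots,y^{(K)}$ of length $N-t$. Let $\mathcal D$ be the event that $g$ is regular and the $K$ resulting paths have pairwise disjoint witnesses at time $t$.

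Suppose that $(g,y^t)$ is bad, and reveal the continuations in order. Each has conditional probability above $\delta/4$ of supplying a witness disjoint from those already selected. Therefore,

$$\Pr(\mathcal D)\ge(\delta/4)^K\,\tilde{\mathbb P}(\text{bad}). \tag{26}$$

For an upper bound, fix the strings $y^t,y^{(1)},\ldots,y^{(K)}$. They determine all the queries. If $\mathcal D$ occurs, its witnesses can be described by naming, for each of their blocks, its depth in $\{1,\ldots,N\}$ and a query which attains it. There are at most $(N^2+1)^{2K}$ descriptions.

Fix a description, and let $M$ be the sum of its depths. By (23), the set of compatible regular $g$ has probability at most $ce^{\delta N/2-M}$. For each such $g$, (24) and (25) bound the probability of the fixed strings by

$$\tilde P_g(y^t)\prod_{r=1}^KQ(y^{(r)})\,e^{\imath^{(r)}_N-\imath_t}\le e^{M-K\delta N}\prod_{r=1}^KQ(y^{(r)}).$$

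The factors $e^{M}$ and $e^{-M}$ cancel. Summing over descriptions and strings gives

$$\Pr(\mathcal D)\le c\,(N^2+1)^{2K}\,2^t\,e^{\delta N/2-K\delta N}=o(1).$$

Together with (26), this proves the first claim. The set $S_t$ can be taken as the first suitable one in a fixed enumeration.

For $t=0$, the same computation with one continuation gives

$$\tilde{\mathbb P}\big(g\text{ regular},\ \mathcal B_0(\emptyset)\big)\le c(N^2+1)^2e^{-\delta N/2}.$$

Markov's inequality proves the second claim. ∎

### D. Proof of (12)

Let $t_r=\lfloor r\delta N\rfloor$ for $r=0,\ldots,1/\delta$, and let $S^{(r)}=S_{t_0}\cup\cdots\cup S_{t_r}$. The set $S^{(r)}$ is determined by $(g,y^{t_r})$ and has at most $a$ elements.

Let $\mathcal G$ be the event that $g$ is regular and that, for every $t\in\{t_0,\ldots,t_{1/\delta}\}$, the set $S_t$ exists, $\mathcal B_t(S_t)$ fails, and

$$\imath_t\ge t\tilde C-\delta N,\qquad\tilde P_g(y^t)\ge e^{-t\tilde h-\delta N}. \tag{27}$$

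The increments of $\imath_t$ and of $-\ln\tilde P_g(y^t)$ are bounded. Their conditional means are at least $\tilde C$ and at most $\tilde h$, respectively. By Azuma's inequality, (27) fails with probability $o(1)$. Since $(1+1/\delta)\delta/4\le1/2$, Lemma 5 gives $\tilde{\mathbb P}(\mathcal G)\ge1/3$ for large $N$.

On $\mathcal G$, let $m$ be the largest depth of any block. We claim that there is an index $r$ such that, with $t=t_r$ and with $m'$ the largest depth outside $S^{(r)}$,

$$m+m'\le\imath_N-\imath_t+O(\delta N). \tag{28}$$

If $m\le\delta N$, take $t=N$. Otherwise, let $i^*$ be a block of depth $m$. It belongs to $S_N$, because $\mathcal B_N(S_N)$ fails. Let $r$ be the first index with $i^*\in S^{(r)}$. Then $r\ge1$, since $S_0=\emptyset$.

Consider $i^*$ together with, if $m'>0$, a block of depth $m'$ outside $S^{(r)}$. These blocks are distinct and lie outside $S_{t_{r-1}}$, so they do not form a witness at time $t_{r-1}$. Hence

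$$m+m'\le\imath_N-\imath_{t_{r-1}}+\delta N.$$

The increments of $\imath_t$ are bounded, which proves (28).

The triple $(r,m,m')$ takes at most $cN^2$ values. We may therefore fix one triple, one vector $g$, and a set $\mathcal Y$ of paths with $\tilde P_g(\mathcal Y)\ge1/(cN^2)$ on which $\mathcal G$ holds with this triple. Lemma 4 is now applied twice.

First, take $S=\emptyset$ and depth $m$. On $\mathcal Y$, (27) and (28) give $\imath_N\ge t\tilde C+m+m'-O(\delta N)$. By (22) and (24),

$$\ln R+NE_\rho\ge\rho\tilde C\,t+\rho m'-O(\delta N). \tag{29}$$

Second, by (27), the paths in $\mathcal Y$ have at most $e^{t\tilde h+\delta N}$ distinct prefixes of length $t$. Some prefix therefore carries at least a fraction $e^{-t\tilde h-\delta N}$ of $\tilde P_g(\mathcal Y)$. This prefix determines $S^{(r)}$. Apply (22) with $S=S^{(r)}$ and depth $m'$, and use $\imath_N\ge N\tilde C-\delta N$ in (24):

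$$\ln R+NE_\rho\ge\rho\tilde C\,N-t\tilde h-\rho m'-O(\delta N). \tag{30}$$

Inequality (29) penalizes a policy which commits to its main block late, and (30) penalizes one which commits early. Multiply (29) by $\tilde h$ and (30) by $\rho\tilde C$, and add. The terms in $t$ cancel, leaving

$$(\tilde h+\rho\tilde C)(\ln R+NE_\rho)\ge(\rho\tilde C)^2N+\rho m'(\tilde h-\rho\tilde C)-O(\delta N).$$

The middle term is nonnegative when $\rho\tilde C\le\tilde h$. The bound holds for all large $N$ and all deterministic policies, so (12) follows for small $\delta$. ∎
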